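# Does It Pay to Recognize Longer Patterns?

Claude

*Autonomous unpublished manuscript*

Two myopic players of a finite game follow Aoyagi's conditional fictitious play. The first uses patterns of length $L$, and the second uses patterns of length $\ell<L$ and breaks ties in a fixed order. For a given game and $\ell$, the first player's long-run payoff is within $O((\log L)/L)$ of the payoff from best responding to each of the opponent's actual moves. Yet from suitable initial beliefs he earns less than the value of some zero-sum games. The loss has order $(\log L)/L$ in one $9\times5$ game, so the rate is exact. For every $\ell<L$, a loss of order $1/L$ occurs on an open set of $6\times5$ games with a strict saddle point. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. INTRODUCTION

In Aoyagi's [2] *conditional fictitious play*, a player looks at the last few action profiles, recalls what the opponent did after earlier occurrences of the same pattern, and best responds to that frequency. Aoyagi proves that beliefs converge in a zero-sum game with a unique equilibrium when both players use patterns of the same bounded length. He conjectures that unequal lengths make a mixed equilibrium unstable. This paper turns from beliefs to payoffs: what does a player gain by recognizing longer patterns than his opponent?

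Take matching pennies, with player 1 as the matcher. Let him use patterns of length one against ordinary fictitious play. With suitable initial beliefs, play repeats the cycle

$$(H,H),\ (H,T),\ (T,T),\ (T,T),\ (T,H),\ (H,H).$$

Player 1 has noticed that his opponent repeats a winning action, and he wins four periods out of six. He loses the other two because he cannot tell which $(H,H)$ or $(T,T)$ will make her switch. Longer patterns would separate these cases. They would also change his actions, and hence hers. Moreover, her choice depends on the entire history, so Aoyagi's result on detecting opponents with bounded recall [2, Proposition 2] does not apply to her.

We show that long patterns nevertheless predict her well. Suppose she uses patterns of length $\ell$ and breaks ties in a fixed order. In every finite game, a player with patterns of length $L$ comes within $O((\log L)/L)$ per period of best responding to her actual moves. The bound improves to $O(1/L)$ if her payoffs are rational. The shortfall vanishes if he uses patterns of unbounded length with geometrically growing recognition thresholds. In a zero-sum game where she has no pure optimal strategy, sufficiently long patterns therefore earn strictly more than the value.

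One might expect that longer patterns at least do no harm, since equal lengths yield exactly the value. Our main finding is that this fails for every pair $\ell<L$. There is an open set of zero-sum games, each with a unique and strict equilibrium, in which the player with the longer patterns earns less than the value from an open set of initial beliefs. We also determine the order of the largest possible loss. For fixed $\ell$ and $9\times5$ games with bounded payoffs, it is exactly $(\log L)/L$.

Several earlier results are close to ours. Blum and Dutz [3] predict and beat fictitious play in symmetric win–tie–lose games, and Ahmadi *et al.* [1] study optimal deception of such an opponent. Their exploiting player runs an algorithm designed for the purpose, while ours is a myopic frequency counter who does not know the opponent's rule. Our upper bound borrows two ideas. One is the halving algorithm (Littlestone [8]), which Blum and Dutz apply to fictitious play. The other, from Sharan *et al.* [11], is that a process whose past carries little information about its future can be predicted from a short window.

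It is known that fictitious play can be held below the value by a suitably chosen sequence of actions, and that smoothing repairs this, also conditionally on patterns (Fudenberg and Levine [4, 5]). In our examples the harmful sequence is produced by the same learning rule with less information. Unequal memory has been studied for optimizing players by Lehrer [7], and for gradient learning by Fujimoto, Ariu, and Abe [6], in whose model the longer memory learns to exploit the shorter. Spiliopoulos [12] finds pattern recognition in experimental data. To our knowledge, neither the loss nor its rate has been established before.

Section 2 sets up the model. Section 3 treats the gains from longer patterns, Section 4 the losses, and Section 5 some consequences and open questions. The Appendix contains the proofs.

## 2. THE MODEL WITH UNEQUAL PATTERN LENGTHS

Players 1 (he) and 2 (she) repeatedly play a game with finite action sets $A_1,A_2$ and payoff functions $\pi_1,\pi_2$. Let $A=A_1\times A_2$, $m=|A_1|$, $d=|A_2|$, and $\Delta_i=\max\pi_i-\min\pi_i$. The profile in period $t$ is $a^t$. An *$n$-pattern* is an element of $A^n$, and the $n$-pattern *preceding* period $t$ is $(a^{t-n},\dots,a^{t-1})$.

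DEFINITION. An *$n$-pattern player* keeps, for each $n$-pattern, a nonzero vector of nonnegative weights on the opponent's actions. His belief $\lambda_i^t$ about period $t$ is the normalized vector of the pattern preceding $t$. He plays a best response to this belief and then adds one to the weight, in that vector, of the action he observes.

A $0$-pattern player follows ordinary fictitious play. Aoyagi's conditional fictitious player, if he recognizes lengths up to $n$ and uses the longest recognized pattern, is an $n$-pattern player after finitely many periods.

The *score* of an action at a pattern is its total payoff against the weight vector of that pattern. A player thus chooses an action with the highest score. An *initial condition* consists of the initial weights and a prehistory $\dots,a^{-1},a^0$, which supplies the patterns preceding the first periods. All statements hold path by path.

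Unless otherwise stated, player 1 is an $L$-pattern player and player 2 is an $\ell$-pattern player, with $0\le\ell<L$. Player 1 may break ties in any way. In Section 3 we assume:[^1]

$$\text{Player 2 breaks ties according to a fixed ordering of } A_2. \tag{F}$$

In a zero-sum game we write $\pi=\pi_1$, let $v$ be the value, and let $\Pi^T=T^{-1}\sum_{t\le T}\pi(a^t)$ be player 1's average payoff.

Equal lengths provide the benchmark $\Pi^T\to v$. Indeed, the periods that follow a given pattern then form a fictitious play with initial weights. If the pattern recurs infinitely often, Robinson's theorem [10] says that the players' highest scores, divided by the number of occurrences, tend to $v$ and $-v$. Each player's highest score rises in each period by at least the payoff collected, so neither player can average more than his or her value (cf. Monderer, Samet, and Sela [9]).

[^1]: Some such assumption is needed. In matching pennies with integer weights, a fictitious player who tosses a coin at ties almost surely wins at least a quarter of the periods in the long run.

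## 3. GAINS FROM LONGER PATTERNS

We first show that player 2's action is usually determined by the last $L$ profiles. Put

$$\varepsilon(L,\ell)=\frac{|A|^{\ell}\,\mu}{L-\ell+1},\qquad\text{where}\quad \mu=\tfrac12\,m\,d(d-1)\log_2(L-\ell+2). \tag{1}$$

If $\pi_2$ is integer-valued, every statement below also holds with

$$\mu=d\log_2(2\Delta_2+2), \tag{2}$$

which does not depend on $L$. Rational payoffs reduce to this case by rescaling.

LEMMA 1. *Let player 2 be an $\ell$-pattern player satisfying* (F), *and let player 1 behave arbitrarily. For every path and every $T$, there is a map $\varphi:A^L\to A_2$ such that $a_2^t\ne\varphi(a^{t-L},\dots,a^{t-1})$ in at most $\varepsilon(L,\ell)T+L+1$ of the periods $t\le T$.*

Player 2's scores can take infinitely many values, but only polynomially many in $L$ can be told apart within $L$ periods. An observer who watches a block of that length need therefore be surprised only logarithmically often. Player 1 makes no such calculation, but his frequency counts do as well up to a constant factor. Define his *shortfall* in period $t$ by

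$$\rho^t=\max_{a_1\in A_1}\pi_1(a_1,a_2^t)-\pi_1(a^t).$$

PROPOSITION 1. *Under* (F), *in every finite game and from every initial condition,*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\rho^t\le m\,\Delta_1\,\varepsilon(L,\ell).$$

In a zero-sum game, a best response to a pure action pays at least $\bar v=\min_{a_2}\max_{a_1}\pi(a_1,a_2)$. We have $\bar v\ge v$, with equality exactly when player 2 has a pure optimal strategy. This gives the following.

COROLLARY 1.1. *In a zero-sum game,* (F) *implies $\liminf\Pi^T\ge\bar v-m\Delta_1\varepsilon(L,\ell)$. If player 2 has no pure optimal strategy, there is a constant $C$, depending only on the game, such that $\liminf\Pi^T>v$ whenever $L\ge C(\ell+1)|A|^\ell$.*

Aoyagi's model also allows patterns of unbounded length. Fix finite thresholds $k(1),k(2),\dots\ge2$. For $n<t$, let $c_n(t)$ be the number of periods $s$ with $n<s\le t$ that are preceded by the same $n$-pattern as $t$. Set $c_n(t)=0$ for $n\ge t$. An *unbounded recognizer* takes the largest $n$ with $c_n(t)\ge k(n)$. His belief is the frequency of the opponent's actions in the $c_n(t)-1$ earlier periods so counted, and he best responds to it. If there is no such $n$, he follows ordinary fictitious play.

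PROPOSITION 2. *In any finite game, let player 1 be an unbounded recognizer with $k(n+1)\ge2k(n)$ for all $n$. Let player 2 be an $\ell$-pattern player satisfying* (F), *for any $\ell$. Then*

$$\frac1T\sum_{t\le T}\lambda_1^t(a_2^t)\to1\qquad\text{and}\qquad\frac1T\sum_{t\le T}\rho^t\to0 .$$

*In a zero-sum game, $\liminf\Pi^T\ge\bar v$.*

This does not follow by letting $L\to\infty$ in Proposition 1. The recognizer keeps moving to longer patterns, and one misleading observation belongs to the samples of many of them. The proof shows that each such observation can be blamed for only a bounded number of poor forecasts.

## 4. LOSSES FROM LONGER PATTERNS

When $\bar v=v$, Corollary 1.1 leaves room for player 1 to earn less than the value. We now show that he can. In both constructions, player 2's scores store information from before the last $L$ periods, and this information keeps her a step ahead of his frequency counts.

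### 4.1. *The Largest Loss*

Let $G_\alpha$, for $0<\alpha<1$, be the zero-sum game in Fig. 1. The profile $(Z_0,0)$ is a saddle point, so $v=0$.

| | $0$ | $+$ | $-$ | $e$ | $f$ |
|---|---|---|---|---|---|
| $Z_0$ | 0 | 0 | 0 | 2 | 49 |
| $Z_1$ | 0 | 0 | 0 | 4 | 46 |
| $M_1$ | 0 | 1 | −1 | 6 | 41 |
| $M_{-1}$ | 0 | −1 | 1 | 8 | 34 |
| $M_\alpha$ | 0 | $\alpha$ | $-\alpha$ | 10 | 25 |
| $M_{-\alpha}$ | 0 | $-\alpha$ | $\alpha$ | 12 | 14 |
| $R$ | 0 | −5 | −5 | 14 | 1 |
| $B_+$ | −5 | 2 | −2 | 0 | 0 |
| $B_-$ | −5 | −2 | 2 | 0 | 0 |

FIG. 1. Player 1's payoffs in $G_\alpha$.

PROPOSITION 3. *Let $J,K$ be integers with $1\le J\le2^\ell$, $K\ge1$, and $L\ge J(\ell+1)4^{K+1}$. Suppose that $\alpha$ is irrational or $K=1$. Then there are a prehistory and a nonempty open set of initial weights in $G_\alpha$ from which every best response is unique and*

$$\limsup_{T\to\infty}\Pi^T\le v-\frac{JK}{L}.$$

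Play proceeds in rounds separated by $L$ idle periods. Player 2's scores at $J$ of her patterns hold $K$ binary digits each. In every round player 1 bets on these $JK$ digits one at a time, and his later actions then advance the digits like a binary counter. Given the digits already revealed in a round, the next digit alternates from one occurrence to the next. He always bets on a repetition, and so he loses every bet.

Take $\alpha$ irrational, $J=2^\ell$, and $K$ as large as possible. After payoffs are divided by 49, Proposition 3 and Corollary 1.1 give matching bounds in $L$.

COROLLARY 3.1. *Let $\Lambda(L,\ell)$ be the supremum of $v-\liminf\Pi^T$ over all $9\times5$ zero-sum games with payoffs in $[-1,1]$, all initial conditions, and all paths satisfying* (F). *There are absolute constants $c,C>0$ such that, for each $\ell$ and all sufficiently large $L$,*

$$c\,2^\ell\,\frac{\log L}{L}\le\Lambda(L,\ell)\le C\,45^\ell\,\frac{\log L}{L}.$$

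Thus both the logarithm and an exponential dependence on $\ell$ are necessary in (1). The case $\alpha=1/2$, $K=1$ shows that the rate $1/L$ for rational games is also exact.

### 4.2. *Losses in an Open Set of Games*

The game $G_\alpha$ relies on exact equalities among payoffs, and Proposition 3 needs $L$ to be well above $\ell$. The loss itself requires neither.

PROPOSITION 4. *There is an absolute constant $c>0$ with the following property. For every $L>\ell\ge0$, there is a nonempty open set of $6\times5$ zero-sum games with payoffs in $[-1,1]$, each of which has*

(i) *a unique Nash equilibrium, which is strict, and*

(ii) *a prehistory and a nonempty open set of initial weights from which, however ties are broken,*

$$\limsup_{T\to\infty}\Pi^T\le v-\frac cL .$$

Here player 1 periodically chooses between a small and a large bet on a certain column. Both bets are roughly fair given his observations. When the column has appeared often enough, he moves to the large bet, wins it once, loses three times as much, and moves back.

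The difficulty is that a perturbation of payoffs makes the two players' scores drift apart. We arrange for his last bet to determine the length of a later stretch of play. Her scores retain that length until the next bet, when it has left his window. This feedback returns the process to a bounded region after every such episode.

## 5. DISCUSSIONS

Our payoff bounds bear on Aoyagi's conjecture [2, Section 6] that, in a wide class of games, player 1's beliefs diverge while player 2's converge to an equilibrium value. Assume (F) and consider a zero-sum game. If player 1's beliefs converged to an optimal strategy of player 2, the score argument of Section 2 would give $\limsup\Pi^T\le v$. By Corollary 1.1, this is impossible when she has no pure optimal strategy and $L$ is large.

Her beliefs need not converge to equilibrium either. The $3\times2$ game with rows $(4,0)$, $(3,2)$, $(0,3)$ has a unique equilibrium, in which the middle row has probability $3/4$. That row has shortfall 1 against both columns, so by Proposition 1 its long-run frequency is $O(1/L)$ for fixed $\ell$. For large $L$, her conditional frequencies therefore cannot all converge to the equilibrium value.

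Three questions remain open. First, our losing paths start from chosen initial weights, and we do not know whether a loss can arise from Aoyagi's empty history. Second, we do not know whether the logarithmic factor can occur on open sets of games. Third, both losing constructions have pure saddle points. In a fixed game where player 2 must mix, Corollary 1.1 guarantees a gain once $L$ is exponentially large in $\ell$, and a much smaller advantage may suffice.

## APPENDIX

In zero-sum games we write $V(b)$ for the *cost* of column $b$ at a given pattern, that is, the negative of its score. Player 2 chooses a column of least cost.

*Proof of Lemma 1.* Let $n=L-\ell+1$. We first construct a forecasting rule for a block of $n$ consecutive periods. The rule sees only the $\ell$ profiles before the block and the block so far, and it makes at most $|A|^\ell\mu$ errors in any block of the path.

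For $b$ earlier than $b'$ in player 2's ordering, say that $b$ beats $b'$ if its score is at least that of $b'$, and that $b'$ beats $b$ otherwise. She plays the action that beats all others. During a block, the score difference of $b$ and $b'$ at an $\ell$-pattern equals its value at the start of the block plus a sum of at most $n-1$ terms $\pi_2(a_1,b)-\pi_2(a_1,b')$. These sums lie in a fixed set of at most $n^m$ numbers.

Call two tables of starting scores equivalent if they give the same comparison for every pattern, every pair of actions, and every such sum. There are at most $(n^m+1)^{|A|^\ell d(d-1)/2}$ classes, and each class predicts her action from what the rule sees. Follow the plurality of the classes that have not yet erred in the block. The true class never errs, and each error of the rule removes at least half of the surviving classes. Since $n^m+1\le(n+1)^m$, this gives (1).

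Suppose now that $\pi_2$ is integer-valued. Score differences are then constant modulo 1 along the path, and the rule may use these constants. Treat each $\ell$-pattern $u$ separately. A *candidate* is a guess of the score differences among the actions already played after $u$ in the block. It is updated with observed play and predicts the best of those actions under (F). Again follow the plurality.

When an old action is played, the true candidate is right. We discard the wrong candidates, so an error at least halves their number. When a new action $b$ is played, let $b'$ be the action played at the previous occurrence of $u$ in the block, if there was one. The score of $b$ minus that of $b'$ was nonpositive then and is nonnegative now, so it lies in $[0,\Delta_2]$. Each candidate thus has at most $\Delta_2+1$ extensions. There are at most $d$ new actions, so the errors at $u$ number at most $d+(d-1)\log_2(\Delta_2+1)$. This gives (2).

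Finally, for $0\le s<n$, let $\varphi_s$ be the rule's forecast for position $s+1$ of a block. It is a function of the last $s+\ell\le L$ profiles. Sum the error bound over the blocks starting in periods $1,\dots,T$. Some $\varphi_s$ then errs in at most $|A|^\ell\mu T/n$ of the periods $s+1,\dots,s+T$. Take $\varphi=\varphi_s$. ∎

*Proof of Proposition 1.* Fix $T$ and take $\varphi$ from Lemma 1. Fix an $L$-pattern $w$ with total initial weight $W$. Among the periods $t\le T$ preceded by $w$, call those with $a_2^t=\varphi(w)$ *regular*, and let $e_w$ be the number of the others. The latter contribute at most $\Delta_1e_w$ to the total shortfall.

Let $a_1^*$ be a best response to $\varphi(w)$, and let $a_1$ earn $g>0$ less against $\varphi(w)$. Suppose $a_1$ is played in a regular period that has $r$ regular predecessors. Its score is then at least that of $a_1^*$, so $gr\le\Delta_1(e_w+W)$. Hence $a_1$ is played in at most $1+\Delta_1(e_w+W)/g$ regular periods, which contribute at most $\Delta_1(e_w+W+1)$.

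There are at most $m-1$ such actions, so the total shortfall at $w$ is at most $m\Delta_1(e_w+W+1)$. Sum over the finitely many $w$ and use $\sum_we_w\le\varepsilon(L,\ell)T+L+1$. ∎

*Proof of Proposition 2.* Fix $\eta\in(0,1)$, $L>\ell$, and $T$. Let $X$ be the set of periods $t\le T$ in which the map $\varphi$ of Lemma 1 errs. In all but at most $L+|A|^Lk(L)$ periods, player 1 uses a pattern of length at least $L$. Call such a period $t\le T$ *bad* if more than a fraction $2\eta$ of the earlier periods in its sample lie in $X$. The forecast of $\varphi$ is the same in $t$ and throughout its sample. So if $t$ is neither bad nor in $X$, then $\lambda_1^t(a_2^t)\ge1-2\eta$.

We count the bad periods by charging them to $X$. Let $w$ be an $n$-pattern that is used in $b\ge1$ bad periods, and let $c$ be the sample size in the last of them. Then $b\le c$ and $c\ge k(n)-1\ge k(n)/2$. Also $b\le|A|k(n+1)$, because $w$ is used in period $t$ only if $c_{n+1}(t)<k(n+1)$, and $w$ has $|A|$ extensions of length $n+1$.

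That last sample contains more than $2\eta c$ periods of $X$. At most $\eta k(n)/2\le\eta c$ of its periods $s$ have $c_n(s)\le\eta k(n)/2$. Divide a charge of $b$ equally among its remaining periods in $X$, of which there are more than $\eta c$. Each such period $s$ satisfies $\eta k(n)/2<c_n(s)\le c$ and receives at most

$$\frac1\eta\min\Big\{1,\ \frac{|A|\,k(n+1)}{c_n(s)}\Big\}.$$

Now fix a charged period $s$, and let $\nu$ be the largest $n$ with $c_n(s)>\eta k(n)/2$. The period is charged by at most one pattern of each length $n\le\nu$, and by no longer pattern. For $n<\nu$ we have $c_n(s)\ge c_\nu(s)>\eta k(\nu)/2$. Since $\sum_{n<\nu}k(n+1)\le2k(\nu)$, its total charge is at most

$$\eta^{-1}(1+4|A|/\eta)\le5|A|/\eta^2.$$

There are thus at most $5|A||X|/\eta^2$ bad periods, and

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(1-\lambda_1^t(a_2^t)\big)\le2\eta+\big(1+5|A|/\eta^2\big)\,\varepsilon(L,\ell).$$

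Let $L\to\infty$ and then $\eta\to0$ to obtain the first limit. Optimality against $\lambda_1^t$ gives $\lambda_1^t(a_2^t)\rho^t\le\Delta_1(1-\lambda_1^t(a_2^t))$. As $\rho^t\le\Delta_1$, we get $\rho^t\le2\Delta_1(1-\lambda_1^t(a_2^t))$, and the remaining claims follow. ∎

*Proof of Proposition 3.* We write a script for play and then choose weights under which both players follow it. The prehistory is constantly $(Z_0,0)$.

*Step 1: Player 2's costs.* Columns $e$ and $f$ are strictly dominated by column $0$. At each $\ell$-pattern define $D$ and $F$ by $V(\pm)-V(0)=F\pm D$. The rows act as follows:

- $Z_0$ and $Z_1$, the *idle* rows, change neither number.
- $M_x$ adds $x$ to $D$.
- $R$ subtracts 5 from $F$.
- $B_\pm$ adds $\pm2$ to $D$ and 5 to $F$.

If $F=5$ and $|D|<5$, she plays $0$. If $F=0$, she plays $-$ when $D>0$ and $+$ when $D<0$.

Choose $J$ patterns in $\{(Z_0,0),(Z_1,0)\}^\ell$ and call them *registers*. The first register is $(Z_0,0)^\ell$. The fractional parts of $0,\alpha,\dots,(2^K-1)\alpha$ are distinct. List them as $q_0<\dots<q_{2^K-1}$, and let $\gamma>0$ be smaller than every gap between them and than $1-q_{2^K-1}$. A register *stores* $z$ if $F=5$ and $D=q_z+\gamma$.

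Give every $\ell$-pattern weight $1/2$ on each of $B_+$ and $B_-$, so that $(D,F)=(0,5)$. Give each register an additional weight $\gamma$ on $M_1$, so that it stores 0.

*Step 2: The script.* An *operation* on a register is a non-idle row played in a period preceded by that register. The fractional part of $j\alpha$ can be added to $D$ by playing $M_\alpha$ a total of $j$ times and inserting $M_{-1}$ whenever the running total reaches 1 or more. Adding any $q_s$ thus takes at most $2^{K+1}-2$ operations, with running totals in $[0,2)$. The opposite rows subtract $q_s$.

To *test* whether the stored number satisfies $z\ge s$, perform these operations:

1. Subtract $q_s$, so that $D>0$ if $z\ge s$ and $D<0$ otherwise.
2. Play $R$.
3. Play $B_+$ if $D>0$ and $B_-$ if $D<0$. Call this period a *bet*.
4. Cancel the bet's effect on $D$ with two operations $M_{\mp1}$, and add $q_s$.

A test takes at most $2^{K+2}$ operations and restores the register. Binary search reveals the $K$ binary digits of $z$ in $K$ tests. Replacing $z$ by $z'$, by subtracting $q_z$ and adding $q_{z'}$, also takes at most $2^{K+2}$ operations. Throughout, $|D|<3$.

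A *round* reads the registers in order, obtaining digits $\beta_1,\dots,\beta_{JK}$. It then rewrites the registers so that the number $\sum_j\beta_j2^{j-1}$ read in the next round is larger by one, modulo $2^{JK}$. This takes at most $J(K+1)2^{K+2}\le J4^{K+1}$ operations.

Consecutive operations in a round are separated by the $\ell$ idle rows that spell the next register. The last operation is followed by a pause of $L$ periods of $Z_0$, which also spells the first register. By the hypothesis on $L$, the operations of a round, each with the $\ell$ periods after it, occupy at most $L$ periods. A round with its pause thus lasts at most $2L$ periods.

*Step 3: Player 2 follows the script.* Only registers ever have their $(D,F)$ changed. A register has $F=0$ only from an operation $R$ until the ensuing bet. The $\ell$-patterns preceding the periods in between contain $R$, so they are not registers. Hence she plays $0$ in every period other than a bet. At a bet she plays $-$ against $B_+$ and $+$ against $B_-$.

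*Step 4: Player 1 follows the script.* Suppose the current $L$-pattern ends with exactly $j$ idle rows. If $j>\ell$, the script calls for $Z_0$ when $j<L$, and for the fixed first operation of a round when $j=L$. If $j\le\ell$, the pattern consists of copies of $(Z_0,0)$ followed by the entire current round so far.

Apart from the bets, the script depends only on the digits already read in the round. The pattern therefore determines whether the period is a bet and, if it is not, which row is due. Moreover, two bets are preceded by the same pattern exactly when they have the same position in their rounds and the same earlier digits.

Consider a pattern that calls for the $i$th row of Fig. 1, where $i\le7$. Give it weights $i$ on $e$ and 1 on $f$. The $h$th row, for $h\le7$, has score $2hi+50-h^2=50+i^2-(h-i)^2$, and $B_\pm$ have score 0. Only column $0$ is ever observed after this pattern, so row $i$ remains the unique best response.

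Consider next a pattern preceding the $j$th bet. Among the rounds with given $\beta_1,\dots,\beta_{j-1}$, the digit $\beta_j$ alternates. The columns observed after this pattern therefore alternate between $+$ and $-$. Give the pattern weight $1/2$ on the column opposite to the first one observed. The weight of $+$ minus that of $-$ then equals $1/2$ whenever $-$ is about to be played, and $-1/2$ whenever $+$ is. The unique best response is $B_+$ in the first case and $B_-$ in the second, as the script requires.

Each bet pays $-2$ and every other period pays 0, so $\limsup\Pi^T\le-2JK/(2L)$. Along the path, the chosen actions lead all others in score by a margin bounded away from zero. A small change of initial weights shifts each score by a small constant, and so leaves the path unchanged. ∎

*Proof of Proposition 4.* Let $n=\lfloor L/(\ell+1)\rfloor\ge1$, $N=n+3000$, and $\sigma=1/(4000N)$. Consider any game whose entries are within $\delta$ of $\pi'+\sigma\pi''$, with $\pi'$ and $\pi''$ as in Fig. 2. The number $\delta\in(0,\sigma/200)$ is chosen in Step 1. We normalize payoffs at the end.

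| | $\pi'$ (columns 1 to 5) | $\pi''$ (columns 1 to 5) |
|---|---|---|
| $P$ | $0,\ 0,\ 0,\ -50/N,\ 0$ | $9,\ 1,\ 1,\ 1,\ -1$ |
| $Q$ | $0,\ 0,\ 0,\ -25/N,\ 0$ | $7,\ 3,\ -5,\ -5,\ -1$ |
| $R$ | $0,\ 0,\ 0,\ -201,\ 0$ | $2,\ 2,\ 2,\ 2,\ -1$ |
| $S$ | $-300,\ -300,\ -300,\ 100,\ 0$ | $3-64N,\ 3-32N,\ 3,\ 3,\ -1$ |
| $B$ | $-306,\ -306,\ -306,\ 102,\ 0$ | $3-48N,\ 3-16N,\ 3,\ 3,\ -1$ |
| $Z$ | $0,\ 0,\ 0,\ 0,\ 0$ | $1,\ 1,\ 1,\ 1,\ 0$ |

FIG. 2. Rows $S$ and $B$ are the small and the large bet on column 4.

The profile $(Z,5)$ is a strict saddle point. It is therefore the only equilibrium, and $|v|\le\delta$. The unique best responses to columns $1,2,3,5$ are $P,Q,R,Z$ respectively, each by a margin of at least $\sigma/2$.

*Step 1: The script.* Each *active* period is followed by $\ell$ periods of $(Z,5)$ and then by the next active period. The active periods form *cycles*

$$(S\text{ or }B,\ 3\text{ or }4),\quad(P,1)^{n_1},\quad(P,2),\quad(Q,2)^{n_2},\quad(Q,3),\quad(R,3). \tag{a1}$$

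The first period of a cycle is a *bet*. At a bet, player 1 takes the higher-scoring of $S$ and $B$, and player 2 takes the cheaper of columns 3 and 4. While $P$ is played she takes the cheaper of 1 and 2, and while $Q$ is played the cheaper of 2 and 3. This determines $n_1$ and $n_2$. Ties are broken arbitrarily. Steps 2 and 3 analyze scripted play, and Step 4 shows that every unscripted action is strictly inferior.

The $\ell$-pattern $(Z,5)^\ell$ precedes exactly the active periods. Using player 2's costs at this pattern, define

$$x=\frac{V(2)-V(1)}{8\sigma},\qquad y=\frac{V(3)-V(2)}{8\sigma},\qquad\tau=V(4)-V(3),\qquad I=\tau-\frac{50x}N-100 .$$

When $\delta=0$, the rows change these numbers as follows.

| | $x$ | $y$ | $\tau$ | $I$ |
|---|---|---|---|---|
| $P$ | $-1$ | $0$ | $-50/N$ | $0$ |
| $Q$ | $-1/2$ | $-1$ | $-25/N$ | $0$ |
| $R$ | $0$ | $0$ | $-201$ | $-201$ |
| $S$ | $4N$ | $4N$ | $400$ | $200$ |
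| $B$ | $4N$ | $2N$ | $408$ | $208$ |

A cycle thus changes $I$ by $-1$ if its bet is $S$, and by $+7$ if its bet is $B$.

The $L$-pattern preceding an active period records exactly the last $n$ active profiles. Step 2 gives $n_2\ge n$, so all bets are preceded by one $L$-pattern $w^*$. Let $E$ be half of the score of $B$ minus the score of $S$ at $w^*$. When $\delta=0$, column 4 changes $E$ by $+1$ and column 3 changes it by $-3$.

Choose $\delta$ so small that, over any $500N$ active periods, the changes in $x,y,\tau,I,E$ differ from these nominal changes by less than $0.01$.

*Step 2: One cycle.* Let $Y(S)=4N$ and $Y(B)=2N$. We claim that the following condition passes from each bet to the next:

$$-2.1\le y\le-0.9,\qquad\big|x+\tfrac12Y(\text{previous bet})\big|\le3. \tag{a2}$$

Let $Y$ correspond to the current bet. After it, $x$ is within $3.01$ of $2N$ or $3N$. Column 1 is played until $x$ reaches or passes zero, so $2N-4\le n_1\le3N+5$. After the further period $(P,2)$ we have $x\in[-2.01,-0.99]$.

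Column 2 is then played until $y$ reaches or passes zero, so $Y-2\le n_2\le Y$. After $(Q,3)$ and $(R,3)$ we have $y\in[-2.01,-0.99]$. Row $Q$ has been played $n_2+1$ times, so $|x+Y/2|\le2.52$. This proves the claim.

In particular, $n_1,n_2\ge n+100$, and a cycle has at most $8N$ active periods. Since $150/N\le0.05$, condition (a2) also gives, at each bet,

$$|\tau-I|\le0.05\ \text{ if the previous bet was }S,\qquad|\tau-I-50|\le0.05\ \text{ if it was }B. \tag{a3}$$

*Step 3: One episode.* Say that a bet *starts an episode* if the previous bet was $B$ and

$$-2.1\le E\le-0.9,\qquad-30\le I\le11. \tag{a4}$$

We show that another episode starts within 53 cycles. Number the bets $0,1,\dots$, and let $E_0,I_0$ be the values at bet 0.

At bet 0, player 1 plays $S$. Player 2 plays 3, since $\tau>0$ by (a3). If bets $0,\dots,j-1$ were all $S$, where $1\le j\le53$, then $\tau$ at bet $j$ is within $0.1$ of $I_0-j$.

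Let $p\ge1$ be the first bet at which column 4 appears. Until then $E$ falls, so player 1 stays with $S$. We have $I_0-p\le0.1$. If $p\ge2$, we also have $I_0\ge p-1.1$, and hence $p\le12$. From bet $p$ on, column 4 is played as long as the previous bet was $S$.

After $q$ occurrences of $(S,4)$, the number $E$ is within $0.01$ of $E_0-3p+q$. This makes $E$ negative for $q\le3p$ and positive for $q=3p+3$. Player 1 therefore first plays $B$ at a bet $s=p+q$ with $4p+1\le s\le4p+3\le51$. Moreover,

$$-40.1\le I_0-s\le-3.9. \tag{a5}$$

The upper bound follows from $I_0-p\le0.1$. For the lower bound, $I_0-s\ge-37$ if $p=1$, and $I_0-s\ge-3p-4.1$ if $p\ge2$.

At bet $s$ we have $E\in[0,1.01]$ and $\tau<0$, so the profile is $(B,4)$. At bet $s+1$ we have $E>0$ and $\tau\ge I_0-s+56.9>0$, so the profile is $(B,3)$. At bet $s+2$ we have $E\in[-2.02,-0.97]$, and $I$ is within $0.01$ of $I_0-s+14$. By (a5), this bet starts a new episode. At every bet along the way, $\tau\ge-41$ and $E\ge-39$.

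*Step 4: The players follow the script.* Let the prehistory end with $w^*$. We choose weights so that period 1 satisfies (a2) and (a4), with the previous bet taken to be $B$.

Consider player 2 first. Every $\ell$-pattern other than $(Z,5)^\ell$ is followed only by $Z$, so an initial weight on $Z$ makes her play 5 there.

At $(Z,5)^\ell$, the nominal changes in $(x,y,I)$ caused by $P,Q,R$ are linearly independent. The combination $2N\cdot P+4N\cdot Q+\frac{200}{201}R+S$ causes no nominal change. For small $\delta$ there is still such a null combination with positive coefficients, and it raises $V(5)-V(3)$ by about 300. Positive weights on these four rows can therefore produce any desired $(x,y,I)$ together with $V(5)>V(3)$. Take $(x,y,I)=(-N,-1.5,0)$.

Each bet raises $V(5)-V(3)$ by more than 299, and the rest of a cycle lowers it by less than 1. Column 5 is thus strictly inferior in every active period. Rows $P$ and $Q$ lower $\tau$, row $R$ lowers it by more than 200, and $\tau\ge-41$ at the next bet. Hence $\tau>0$ between bets, where column 4 is strictly inferior. Finally, by Step 2, $y>0$ while $P$ is played, $x<0$ while $Q$ is played, and both are negative at $R$ and at bets. This excludes the remaining unscripted columns.

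Now consider player 1. Every $L$-pattern on the path other than $w^*$ calls for a definite row among $P,Q,R,Z$. Give it unit weight on the column to which that row is the best response. With two exceptions, only that column ever follows the pattern.

The exceptions are the patterns preceding active periods that record $(P,1)^n$ and $(Q,2)^n$. In each cycle, each of them is followed at least 100 times by its usual column and then once by the next column. The former observations raise the scripted row's lead over every other row by at least $50\sigma$, and the last one lowers it by at most $8\sigma$. The scripted row therefore remains the unique best response.

At $w^*$, a unit of weight on column 3 or 4 changes the lead of $S$ over each of $P,Q,R,Z$ by at least

$$100\cdot(\text{change in }E)+\sigma-102\,\delta,$$

and $\sigma-102\delta>0$. Choose large weights on these two columns so that $E=-1.5$ and the four leads exceed 4000. Since $E\ge-39$ forever, the leads stay positive, and only $S$ or $B$ can be a best response.

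By induction, every path of play follows the script. All requirements on the initial weights survive small changes of those weights.

*Step 5: Payoffs.* Inactive periods pay exactly $v$. On the path, $\pi'$ vanishes except at bets. Over an episode it sums to

$$100(q-3p)+102(1-3)=100(q-3p-2)-4 .$$

Let $E_1$ be the value of $E$ at the start of the next episode. Then $E_1-E_0$ is within $0.01$ of $q-3p-2$, so this sum is at most $100(E_1-E_0)-3$.

An episode has at most $424N$ active periods. The term $\sigma\pi''$ adds at most $9\sigma\cdot424N<1$ over these periods. The perturbation and the subtraction of $v$ add at most $2\delta\cdot424N<1$. Hence, over an episode,

$$\sum_t\big(\pi(a^t)-v\big)\le100(E_1-E_0)-1 .$$

The first term telescopes across episodes, and $E$ is bounded. An episode lasts at most $424N(\ell+1)\le424\cdot3001\,L$ periods, so $\limsup\Pi^T\le v-1/(424\cdot3001\,L)$. Dividing all payoffs by 307 puts them in $[-1,1]$ and completes the proof. ∎

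## REFERENCES

1. S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz, On the power of deception in repeated games, arXiv:2607.23049, 2026.
2. M. Aoyagi, Evolution of beliefs and the Nash equilibrium of normal form games, *J. Econ. Theory* **70** (1996), 444–469.
3. A. Blum and M. Dutz, Winning without observing payoffs: Exploiting behavioral biases to win nearly every round, arXiv:2404.00150, 2024.
4. D. Fudenberg and D. K. Levine, Consistency and cautious fictitious play, *J. Econ. Dynam. Control* **19** (1995), 1065–1089.
5. D. Fudenberg and D. K. Levine, Conditional universal consistency, *Games Econ. Behav.* **29** (1999), 104–130.
6. Y. Fujimoto, K. Ariu, and K. Abe, Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games, *in* "Proceedings of AAAI," 2024; arXiv:2305.13619.
7. E. Lehrer, Repeated games with stationary bounded recall strategies, *J. Econ. Theory* **46** (1988), 130–144.
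8. N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2** (1988), 285–318.
9. D. Monderer, D. Samet, and A. Sela, Belief affirming in learning processes, *J. Econ. Theory* **73** (1997), 438–452.
10. J. Robinson, An iterative method of solving a game, *Ann. Math.* **54** (1951), 296–301.
11. V. Sharan, S. Kakade, P. Liang, and G. Valiant, Prediction with a short memory, *in* "Proceedings of STOC," 2018; arXiv:1612.02526.
12. L. Spiliopoulos, Pattern recognition and subjective belief learning in a repeated constant-sum game, *Games Econ. Behav.* **75** (2012), 921–935.
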